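# Extracting Weak Consensus Motifs and Automata from Positive and Negative Examples is NP-Hard under Randomized Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

The best consensus motif (BCM) problem of Tateishi, Maruyama and Miyano asks for a PROSITE-style motif that accepts many positive strings and rejects many negative strings. We prove that, even if a short regular pattern classifies all examples correctly, it is NP-hard under randomized reductions to find a motif or a deterministic finite automaton (DFA) that predicts noticeably better than chance. For constants $0<\varepsilon<\delta\le1$, we turn a 3-CNF formula into two efficiently samplable distributions on $\{0,1\}^n$. If the formula is satisfiable, a regular pattern of length at most $n^\delta$ separates them perfectly. Otherwise no DFA with at most $2^{n^{1-\varepsilon}}$ states distinguishes them with advantage above $2^{-n^{1-\varepsilon}}$. With high probability, the same bound holds for all motifs, and for any family of $2^{n^{1+\delta-\varepsilon}}$ classifiers fixed in advance. For such reductions, the exponents $1$ and $1+\delta$ in the two size bounds are best possible unless the polynomial hierarchy collapses. It follows that, unless $\mathrm{NP}=\mathrm{RP}$, neither motifs nor DFAs are properly weakly learnable in polynomial time. Under the same assumption, the BCM problem with flexible gaps has no polynomial-time approximation within a constant below 4, even on product samples that have a perfect motif.

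**Keywords:** computational complexity, computational learning theory, motifs, finite automata

## 1 Introduction

The PROSITE database [4] describes protein families by motifs such as C-$x(2,4)$-C-$x(12)$-H-$x(3,5)$-H. A component of a motif is a set of admissible symbols or a gap, and $x(i,j)$ is a gap of any length from $i$ to $j$. Regular patterns, a subclass of the patterns of Angluin [1], are the simpler motifs made of constant symbols and gaps of arbitrary positive length. They label the nodes of the decision trees produced by the BONSAI system [22].

Tateishi, Maruyama and Miyano [23] formalized motif extraction as the *best consensus motif* (BCM) problem. The input consists of pairs of a positive and a negative string, and the goal is a motif that classifies both strings correctly in as many pairs as possible. They proved NP-completeness and analyzed a greedy algorithm for motifs without flexible gaps. For general motifs they left two questions. Can a motif that is correct on all examples be found efficiently? Is there an efficient algorithm with a good performance guarantee?

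We study a very favorable version of these questions. The data are free of noise, and one short regular pattern explains all of them. The algorithm only has to do slightly better than a coin toss. It may answer with any motif, any deterministic finite automaton (DFA), or a decision tree of almost linear depth over regular patterns. We show that no polynomial-time algorithm achieves even this unless $\mathrm{NP}=\mathrm{RP}$.

For strings of length $n$, the reduction works against automata with $2^{n^{1-\varepsilon}}$ states, although $2^{n+1}$ states suffice for every classifier. If the hidden pattern has length $n^\delta$, it also works against all hypotheses of $n^{1+\delta-\varepsilon}$ bits, in any fixed representation. For the BCM problem, we obtain samples on which it is hard to tell whether some motif handles all pairs or none handles more than a fraction $1/4+o(1)$. One quarter is the fraction obtained by tossing a coin for each string.

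Earlier work falls into three groups. First, the consistency problem for regular patterns is NP-complete [15]. For DFAs, Pitt and Warmuth [19] proved that the smallest consistent automaton is hard to approximate. Chalermsook, Laekhanukit and Nanongkai [8] obtained the optimal factor in terms of the sample size, and deduced that DFAs are not properly PAC learnable unless $\mathrm{NP}=\mathrm{RP}$. These theorems concern hypotheses that are exactly or almost exactly right. Boosting does not transfer them to weak learning, since a majority vote of many small automata need not be a small automaton.

Second, hardness for arbitrary efficient hypotheses is known under cryptographic assumptions, both for DFAs [14] and for subsequence patterns [2]. To our knowledge, hardness of weak proper learning was not known from $\mathrm{NP}\ne\mathrm{RP}$ for motifs, regular patterns or DFAs.

Third, Hirahara [12] proved that learning short programs is NP-hard under randomized reductions, with a factor $n^{o(1)}$ between the sizes of target and hypothesis. Hirahara and Nanashima [13] found a sharp threshold for the agnostic version, in terms of a parameter of the sampler. The targets in these two works are programs rather than motifs.

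Our reduction starts from sparse solutions of linear equations. As in [12], the label is split by secret sharing and the shares are masked with random tables. We divide each share between two parts of the string, so that an automaton has to communicate in order to combine them. This step is analyzed by the spectral method for composed functions (see [21]). Composition with communication gadgets was used for hardness of monotone learning in [7]. The tables are analyzed by hypercontractivity, in the spirit of [5]. Finally, we encode the examples with almost no expansion, in such a way that a short regular pattern can consult the tables and recover the label.

Section 2 defines the problems. Section 3 proves the main theorem and its corollaries, using a lemma on linear equations whose proof is in Section 4. Section 5 shows that the size bounds cannot be substantially improved.

## 2 Weak Consensus Motif Problem

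Let $\Sigma=\{0,1\}$. Logarithms are to base 2. For a vector $x$ over $\mathbb F_2$, we write $p\in x$ if $x_p=1$, and the *weight* $|x|$ is the number of such $p$.

**Definition 1** ([23]) The type $\Omega_\infty$ consists of the nonempty subsets of $\Sigma$, the set $\Sigma^+$ of nonempty strings, and the sets $\Sigma^{[i,j]}=\{w\mid i\le |w|\le j\}$ for $1\le i\le j$. A *motif* of *length* $r$ is a sequence $\pi=\pi_1\cdots\pi_r$ of components from $\Omega_\infty$. It *accepts* the strings $w_1\cdots w_r$ with $w_i\in\pi_i$ for all $i$, and *rejects* all others.

Acceptance can be decided in polynomial time by dynamic programming. A motif that accepts a string of length $n$ has at most $n$ components, and its gap bounds may be assumed to be at most $n$. For $n\ge4$ this leaves at most $n^2$ kinds of components. Hence motifs define at most $n^{3n}$ different functions on $\Sigma^n$.

**Example 1** A *regular pattern* is a motif whose components are $\{0\}$, $\{1\}$ and $\Sigma^+$, written $0$, $1$ and $*$. A regular pattern $w_0*w_1*\cdots*w_m$ of length $r$ has a DFA with $O(r)$ states. The DFA checks the prefix $w_0$. For $0<i<m$, it skips one symbol and finds the first occurrence of $w_i$ with the usual string matching automaton. It then skips one symbol and checks that the rest ends with $w_m$.

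**Definition 2** A *$B$-bit scanner* is a binary decision tree of depth at most $d$ whose internal nodes are labeled with DFAs of at most $Q$ states, where $Q\ge2$ and $d\log Q\le B$. A node runs its DFA on the whole string and branches on the answer. Each leaf accepts or rejects.

**Example 2** A DFA with at most $2^B$ states is a $B$-bit scanner. A decision tree of depth $d$ over regular patterns of length at most $n$ is an $O(d\log n)$-bit scanner. This remains true when symbols are first translated by an alphabet indexing, as in BONSAI, because the translation can be built into the transitions.

For disjoint finite sets $P$ and $N$ of strings, a pair $(w,w')\in P\times N$ is *good* for a classifier $f$ if $f$ accepts $w$ and rejects $w'$. Let $\mathrm{cost}(P\times N,f)$ be the number of good pairs. The BCM problem on the *product sample* $P\times N$ asks for a motif of maximum cost.

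For distributions $D_0,D_1$ on $\Sigma^n$, the *advantage* of $f:\Sigma^n\to\{0,1\}$ is

$$\mathrm{adv}(f)=\Bigl|\Pr_{w\sim D_1}[f(w)=1]-\Pr_{w\sim D_0}[f(w)=1]\Bigr|.$$

If $b$ is a uniform bit and $w\sim D_b$, then $f(w)=b$ with probability at most $(1+\mathrm{adv}(f))/2$.

A *weak learner* for regular patterns of length $n^\delta$ is a randomized algorithm with the following property, for some polynomial $t$. It receives $n$ and independent examples from an arbitrary distribution on $\Sigma^n$, labeled by an arbitrary regular pattern of length at most $n^\delta$. In time $t(n)$, and with probability at least $1/2$, it outputs a hypothesis whose error under that distribution is at most $1/2-1/t(n)$. The *weak consensus motif problem* is this task with motifs as hypotheses.

## 3 Weak Consensus Motif Problem is Intractable

**Theorem 1** *Let $0<\varepsilon<\delta\le1$ be rational constants. There is a polynomial-time algorithm that takes a 3-CNF formula $F$ and a binary string $\kappa$ of a prescribed polynomial length, and outputs circuits sampling two distributions $D_0,D_1$ on $\Sigma^n$. The length $n\ge|F|$ depends only on $F$, no string has probability above $2^{-n^{1-\varepsilon}}$, and the following hold.*

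*(1) If $F$ is satisfiable, then for every $\kappa$ some regular pattern of length at most $n^\delta$ accepts the whole support of $D_1$ and rejects the whole support of $D_0$.*

*(2) If $F$ is unsatisfiable, then for every $\kappa$ all $n^{1-\varepsilon}$-bit scanners have advantage at most $2^{-n^{1-\varepsilon}}$.*

*(3) Let $F$ be unsatisfiable, and let $\mathcal H$ be a family of at most $2^{n^{1+\delta-\varepsilon}}$ Boolean functions on $\Sigma^n$, which may depend on $F$ but not on $\kappa$. With probability at least $1-2^{-n}$ over a uniform $\kappa$, all members of $\mathcal H$ have advantage at most $2^{-n^{1-\varepsilon}}$. In particular, this holds for the family of all motifs.*

The proof uses the next lemma, which is proved in Section 4.

**Lemma 1** *Fix an integer $h\ge3$. From a 3-CNF formula $F$, one can compute in polynomial time a power of two $q\ge|F|$, a matrix $A$ over $\mathbb F_2$ with $q^{h+2}$ columns, and a vector $c\ne0$ with the following properties. If $F$ is satisfiable, then $Ax=c$ has a solution of weight at most $q^2$. If $F$ is unsatisfiable, then every solution has weight greater than $q^{h-2}$.*

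**Proof of Theorem 1.** Apply Lemma 1 with $h=\lceil23/\varepsilon\rceil$, and put

$$R=q^{h+2},\qquad k=q^2,\qquad K=q^{h-2},\qquad \lambda=q^{\lfloor\delta h\rfloor-5}.$$

By padding $F$, we may assume that $q$ exceeds any required constant. We first define random *records* and then encode them as strings.

The number $\lambda$ is a power of two that divides $R$. Let $I=\{0,\dots,\lambda-1\}$. Divide the columns of $A$ into $R/\lambda$ groups of size $\lambda$, and name a column by $p=(G,o)$, where $G$ is its group and $o\in I$ is its offset. The string $\kappa$ consists of a table $(\kappa_{p,i})_{i\in I}$ of $\lambda$ bits for each column $p$.

A record is a tuple $y=(\sigma,\alpha,\alpha',\beta,\beta')$. Here $\sigma$ consists of a permutation $\sigma_G$ of $I$ for each group $G$, and the other four entries lie in $\mathbb F_2^R$. We call $(\alpha,\alpha')$ and $(\beta,\beta')$ the two *halves* of $y$. The *address* of $p=(G,o)$ is $i_p=\sigma_G(o)$. Define $\zeta(y)\in\mathbb F_2^R$ by

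$$\zeta(y)_p=\alpha_p+\beta_p+\alpha'_p\beta'_p+\kappa_{p,i_p}.$$

Records are generated as in Fig. 1.

> 1. Choose $u$ uniformly subject to $u\cdot c=b$, and put $z=A^{\mathsf T}u$.
> 2. Choose the permutations $\sigma_G$ independently. Pick the values $\sigma_G(0),\sigma_G(1),\dots$ in turn. When $r$ values remain, select one by reducing a uniform integer in $\{0,\dots,\lambda^2-1\}$ modulo $r$.
> 3. Choose $\alpha,\alpha',\beta'$ uniformly and independently, and let $\beta$ be the unique vector with $\zeta(y)=z$.

Figure 1: Generating a record with label $b$.

Step 2 is a nearly uniform shuffle that uses a fixed number of random bits. If $Ax=c$, then every record generated with label $b$ satisfies

$$x\cdot\zeta(y)=u\cdot Ax=b.\tag{3.1}$$

**Fact 1.** Any $t$ distinct columns have prescribed addresses with probability at most $(8/\lambda)^t$.

*Proof.* Each of the $r$ remaining values is selected with probability at most $1/r+1/\lambda^2\le(1+1/\lambda)/r$. So each permutation has probability at most $e/\lambda!$. For $t\ge1$ columns in one group, the probability in question is therefore at most $e(\lambda-t)!/\lambda!$. The geometric mean of the $t$ largest factors of $\lambda!$ is at least $(\lambda!)^{1/\lambda}\ge\lambda/e$. This gives the bound $e(e/\lambda)^t\le(8/\lambda)^t$. Different groups are independent. □

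The encoding of records must be chosen without knowing a sparse solution $x$. We use the following device. A *menu formula* $\Phi$ is a formula with binary AND and OR gates in which each leaf carries a nonempty list of predicates on records, called its *menu*. The *size* of $\Phi$ is the total number of entries in its menus. A *choice* $\omega$ selects one predicate at each leaf, and so defines a Boolean function $\Phi_\omega$. Simulating gates by subsequence tests is a known idea (see [2]). We need the string to be independent of the choice and the pattern to be short.

**CLAIM 1.** Let $\Phi$ have $\ell$ leaves, depth $d$ and size $s\ge2$. There are a map $E$ from records to $\Sigma^n$, with $s\le n=O((d+1)s\log s)$, and regular patterns $\pi_\omega$ of length $O(\ell\log s)$, such that $\pi_\omega$ accepts $E(y)$ if and only if $\Phi_\omega(y)=1$. The string $E(y)$ consists of constant pieces and of one piece for each menu entry, which records its truth value. The latter pieces occupy fixed positions, in the left-to-right order of the leaves.

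*Proof.* We first use a larger alphabet $\Gamma$. It has a letter $(v,j)$ for the $j$th entry of each leaf $v$, a letter $\#_v$ for each OR gate $v$, and a blank. Thus $|\Gamma|\le2s$. For each node we define a string $U$ depending only on $\omega$, a string $W$ depending only on $y$, and a constant string $Z$.

At a leaf $v$ with $r$ entries, let $U=(v,\omega(v))$ and $Z=(v,1)\cdots(v,r)$. Obtain $W$ from $Z$ by replacing the letters of false predicates with blanks. At a gate $v$, with subscripts referring to its children, put

$$
\begin{array}{llll}
\text{AND:}&U=U_1U_2,&W=W_1W_2,&Z=Z_1Z_2,\\
\text{OR:}&U=U_1\#_vU_2,&W=W_1\#_vZ_2Z_1\#_vW_2,&Z=Z_1\#_vZ_2.
\end{array}
$$

Write $\sqsubseteq$ for the subsequence relation. We always have $U\sqsubseteq Z$. We show by induction that $U\sqsubseteq W$ exactly when the node is true. This is clear at a leaf.

*Case 1.* The node is an AND gate. The children have no nonblank letter in common, and $U$ contains no blank. So $U\sqsubseteq W$ exactly when $U_1\sqsubseteq W_1$ and $U_2\sqsubseteq W_2$.

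*Case 2.* The node is an OR gate. The letter $\#_v$ occurs exactly twice in $W$. An embedding through its first occurrence requires $U_1\sqsubseteq W_1$, and this suffices because $U_2\sqsubseteq Z_2$. Likewise, an embedding through its second occurrence exists exactly when $U_2\sqsubseteq W_2$.

A subformula of size $s'$ has $|Z|\le2s'$. An OR gate at its top adds at most $2s'+2\le3s'$ letters to $W$. At the root, therefore, $s\le|W|\le(3d+1)s$ and $|U|\le2\ell$.

Give the letters distinct binary names $b_1\cdots b_m$, where $m=\lceil\log|\Gamma|\rceil$, and encode a letter $\gamma$ by $\langle\gamma\rangle=110\,b_10\,b_20\cdots b_m0$. For the strings $W$ and $U$ at the root, put

$$E(y)=0\langle W[1]\rangle0\langle W[2]\rangle0\cdots0\langle W[|W|]\rangle0,$$

$$\pi_\omega=*\langle U[1]\rangle*\langle U[2]\rangle*\cdots*\langle U[|U|]\rangle*.$$

In $E(y)$, the substring $11$ occurs only at the start of a code word, and all code words have the same length. Hence acceptance implies $U\sqsubseteq W$. The converse holds because the separating zeros give every $*$ a nonempty string. □

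**CLAIM 2.** There is a polynomial-time computable map $E$ from records to $\Sigma^n$, independent of $\kappa$, with $q^{h+2}\le n\le q^{h+7}$ and with the following properties.

(a) The string $E(y)$ determines $\alpha$.

(b) It can be cut at fixed positions into at most $32k^2$ segments, each determined by $\sigma$ and one half of $y$.

(c) For every $\kappa$ and every $x$ with $|x|\le k$, some regular pattern of length at most $n^\delta$ accepts $E(y)$ exactly when $x\cdot\zeta(y)=1$.

*Proof.* Consider the Boolean function

$$\bigoplus_{j=1}^k\bigl(X_{j1}\oplus X_{j2}\oplus(X_{j3}\wedge X_{j4})\oplus X_{j5}\bigr).$$

Arrange its $4k$ terms in a balanced tree, expand each $f\oplus g$ as $(f\wedge\neg g)\vee(\neg f\wedge g)$, and push negations to the variables. The resulting formula $\Psi$ has depth $O(\log k)$ and at most $2(4k)^2=32k^2$ occurrences of literals.

We turn $\Psi$ into a menu formula $\Phi$. Each literal on $X_{j1}$ or $X_{j3}$ becomes a leaf whose menu contains both constants, all bits of $(\alpha,\alpha')$, and their negations. Each literal on $X_{j2}$ or $X_{j4}$ is treated in the same way with $(\beta,\beta')$. Each literal on $X_{j5}$ becomes a separate copy of the balanced formula

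$$\bigwedge_{i\in I}\ \bigvee_{t=1}^{\log\lambda}\ \mathrm{leaf}(i,t).\tag{3.2}$$

The menu of $\mathrm{leaf}(i,t)$ contains both constants and the predicates "bit $t$ of $\sigma_G^{-1}(i)$ equals $a$", for all groups $G$ and all $a\in\{0,1\}$.

For any column $p=(G,o)$ and any $J\subseteq I$, a suitable choice makes (3.2) express $i_p\in J$. For $i\in J$, choose the constant true. For $i\notin J$, choose the predicates saying that bit $t$ of $\sigma_G^{-1}(i)$ differs from bit $t$ of $o$. Their disjunction says $i_p\ne i$. In particular, (3.2) can express $\kappa_{p,i_p}$, its negation, or a constant.

Now let $x$ have support $\{p_1,\dots,p_{k'}\}$, where $k'\le k$. For $j\le k'$, make the choices that substitute

$$\alpha_{p_j},\quad\beta_{p_j},\quad\alpha'_{p_j},\quad\beta'_{p_j},\quad\kappa_{p_j,i_{p_j}}$$

for $X_{j1},\dots,X_{j5}$. For $j>k'$, substitute zeros. Then $\Phi_\omega(y)=x\cdot\zeta(y)$.

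A copy of (3.2) has size $(2R/\lambda+2)\lambda\log\lambda=O(R\log q)$. So $\Phi$ has depth $O(\log q)$, size between $R$ and $O(k^2R\log q)$, and $O(k^2\lambda\log q)$ leaves. Claim 1 gives $R\le n=O(k^2R\log^3q)$, and hence $n\le q^{h+7}$. The patterns have length $O(k^2\lambda\log^2q)$, which is at most $q^5\lambda\le n^\delta$. This proves (c).

Property (a) holds because the bits of $\alpha$ are menu entries. For (b), cut $E(y)$ so that each segment contains the nonconstant pieces arising from one occurrence of a literal in $\Psi$. □

Let $D_b$ be the distribution of $E(y)$ for a record $y$ generated with label $b$. Since $\varepsilon h\ge23$, we have

$$n^{1-\varepsilon}\le q^{h-16},\qquad n^{1+\delta-\varepsilon}\le q^{(1+\delta)h-9}\le K\lambda/q.\tag{3.3}$$

By (a), each string has probability at most $2^{-R}\le2^{-n^{1-\varepsilon}}$. Part (1) follows from Lemma 1, (3.1) and (c).

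For the rest of the proof, suppose that $F$ is unsatisfiable. Every member of $X=\{x\mid Ax=c\}$ then has weight at least $K+1$. Define functions of the two halves by

$$\chi_x=(-1)^{\sum_{p\in x}(\alpha_p+\beta_p+\alpha'_p\beta'_p)}.$$

They are orthonormal under the uniform distribution, since $\chi_x\chi_{x'}=\chi_{x+x'}$ has mean zero over $\alpha$ when $x\ne x'$. For $f:\Sigma^n\to\{0,1\}$, put

$$f_\sigma(x)=\mathbf E\bigl[f(E(\sigma,\alpha,\alpha',\beta,\beta'))\,\chi_x\bigr],$$

where both halves are uniform and independent. These numbers do not depend on $\kappa$. Bessel's inequality gives $\sum_xf_\sigma(x)^2\le1$.

**CLAIM 3.** The difference $\Delta_f(\kappa)=\mathbf E_{D_0}f-\mathbf E_{D_1}f$ satisfies

$$\Delta_f(\kappa)=2\sum_{x\in X}\mathbf E_\sigma\Bigl[f_\sigma(x)\prod_{p\in x}(-1)^{\kappa_{p,i_p}}\Bigr].$$

*Proof.* Let $\varphi_b$ be the density of $z$ in Fig. 1 relative to the uniform distribution on $\mathbb F_2^R$. Its Fourier coefficient at $x$ is $\mathbf E(-1)^{u\cdot Ax}$. This is $1$ if $Ax=0$, is $(-1)^b$ if $Ax=c$, and is $0$ otherwise. Thus

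$$\varphi_0(z)-\varphi_1(z)=2\sum_{x\in X}(-1)^{x\cdot z}.$$

Given $\sigma$, the two halves have joint density $\varphi_b(\zeta(y))$ relative to the uniform distribution. Substitute $z=\zeta(y)$, multiply by $f(E(y))$, and average. □

**CLAIM 4.** If $g(\alpha,\alpha')$ and $g'(\beta,\beta')$ take values in $\{0,1\}$, then, for uniform independent halves,

$$\sum_{x\in X}\bigl|\mathbf E[g\,g'\chi_x]\bigr|\le2^{-K/2}.$$

*Proof.* Put $g_x(\alpha')=\mathbf E_\alpha[g(\alpha,\alpha')(-1)^{x\cdot\alpha}]$, and define $g'_x(\beta')$ similarly. Then

$$\mathbf E[g\,g'\chi_x]=\mathbf E_{\alpha',\beta'}\Bigl[g_x(\alpha')\,g'_x(\beta')\,(-1)^{\sum_{p\in x}\alpha'_p\beta'_p}\Bigr].$$

The operator of this bilinear form is a tensor product. It has the factor $\frac12\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, of norm $2^{-1/2}$, for each $p\in x$. Every other factor is $\frac12\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$, of norm 1. So the absolute value is at most $2^{-|x|/2}\|g_x\|_2\|g'_x\|_2$, with norms taken under the uniform distribution. By Parseval's identity, $\sum_x\|g_x\|_2^2\le1$ and $\sum_x\|g'_x\|_2^2\le1$. The Cauchy–Schwarz inequality finishes the proof. □

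We now prove (2). Let $f$ be a $B$-bit scanner with parameters $d$ and $Q$, where $B=n^{1-\varepsilon}$, and fix $\sigma$. A *rectangle* is a product of a set of first halves and a set of second halves.

For one DFA, list its states at the ends of the segments in (b). There are at most $Q^{32k^2}$ lists. The inputs that produce a given list form a rectangle, since the condition that a segment leads from one given state to another involves only one half. The list determines the answer of the DFA.

Repeating this down the tree partitions the inputs into at most $Q^{32k^2d}\le2^{32k^2B}$ rectangles, on each of which $f\circ E$ is constant. Apply Claim 4 to each accepting rectangle, and then use Claim 3. With (3.3) we get

$$\mathrm{adv}(f)\le2\cdot2^{32k^2B}\cdot2^{-K/2}\le2^{-K/4}\le2^{-n^{1-\varepsilon}}.$$

A motif with flexible gaps need not have a small DFA, so part (3) needs a separate argument. It uses the randomness of the tables.

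**CLAIM 5.** For every fixed $f:\Sigma^n\to\{0,1\}$,

$$\Pr_\kappa\bigl[\mathrm{adv}(f)>2^{-K/2}\bigr]\le2^{-K\lambda/64}.$$

*Proof.* We use Bonami's hypercontractive inequality [16, Chapters 9 and 10]: if $g=\sum_S\hat g(S)\prod_{i\in S}s_i$ is a multilinear polynomial in independent uniform signs $s_i$, and $r\ge2$, then

$$\|g\|_r^2\le\sum_S(r-1)^{|S|}\,\hat g(S)^2.$$

By Claim 3, $\Delta_f$ is such a polynomial in the signs $(-1)^{\kappa_{p,i}}$. Its monomials correspond to pairs $(x,j)$, where $x\in X$ and $j$ assigns an address to each $p\in x$. Different pairs give different monomials, and the degree is $|x|$. Let $C_{x,j}$ be the event that $i_p=j(p)$ for all $p\in x$. The coefficient of the monomial is $2\,\mathbf E_\sigma[\mathbf 1_{C_{x,j}}f_\sigma(x)]$. By the Cauchy–Schwarz inequality and Fact 1, its square is at most

$$4\,(8/\lambda)^{|x|}\,\mathbf E_\sigma\bigl[\mathbf 1_{C_{x,j}}f_\sigma(x)^2\bigr].$$

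For fixed $x$, the events $C_{x,j}$ partition the space of $\sigma$. Taking $r=\lambda/32$, we obtain

$$\|\Delta_f\|_r^2\le4\sum_{x\in X}4^{-|x|}\,\mathbf E_\sigma f_\sigma(x)^2\le4^{-K}.$$

Markov's inequality, applied to $|\Delta_f|^r$, bounds the probability by $2^{-Kr/2}=2^{-K\lambda/64}$. □

By (3.3), $K\lambda/64\ge2n^{1+\delta-\varepsilon}$ and $K/2\ge n^{1-\varepsilon}$. A union bound over $\mathcal H$ gives failure probability at most $2^{-n^{1+\delta-\varepsilon}}\le2^{-n}$. Since $\delta>\varepsilon$, the at most $n^{3n}$ functions defined by motifs form an admissible family. This proves (3) and the theorem. □

Drawing finitely many examples gives the result for the BCM problem.

**Corollary 1** *Let $0<\eta<1/2$ be a rational constant. A randomized polynomial-time algorithm maps a 3-CNF formula $F$ to disjoint sets $P,N\subseteq\Sigma^n$, each of size $M\ge n^{1/\eta}$, where $n\ge|F|$, such that the following hold.*

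*(1) If $F$ is satisfiable, then some regular pattern of length at most $n^\eta$ has cost $M^2$.*

*(2) If $F$ is unsatisfiable, then with probability $1-o(1)$ every motif has cost at most*

$$\left(\tfrac14+M^{-1/2+\eta}\right)M^2,$$

*and every DFA with at most $M^{1-\eta}$ states has cost at most $\left(\frac14+M^{-\eta/3}\right)M^2$.*

*Hence, unless $\mathrm{NP}=\mathrm{RP}$, the BCM problem for $\Omega_\infty$ has no polynomial-time approximation within a constant below 4, even on product samples for which some regular pattern makes all pairs good.*

**Proof.** Use Theorem 1 with $\delta=\eta$, $\varepsilon=\eta/2$ and a uniform $\kappa$. Put $M=n^{\lceil1/\eta\rceil}$. Let $P$ and $N$ consist of $M$ independent strings from $D_1$ and $D_0$, respectively. Two of these strings coincide with probability at most $2M^2\,2^{-n^{1-\varepsilon}}=o(1)$. In that event, output instead a fixed sample of the same size that is separated by the pattern $1*$. Part (1) follows.

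For a fixed classifier, let $a$ and $a'$ be the fractions of positive and negative draws that it accepts. By Hoeffding's inequality, each differs from its mean by more than $\gamma$ with probability at most $2e^{-2M\gamma^2}$. Suppose that neither does, and that the advantage is at most $\gamma$. Then $a\le a'+3\gamma$, and the fraction of good pairs is

$$a(1-a')\le a'(1-a')+3\gamma\le\tfrac14+3\gamma.$$

For motifs take $\gamma=M^{-1/2+\eta}/4$. Then $2M\gamma^2\ge n^2/8$, which permits a union bound over $n^{3n}$ functions. For DFAs take $\gamma=M^{-\eta/3}/4$. Then $2M\gamma^2=M^{1-2\eta/3}/8$, while there are $2^{O(M^{1-\eta}\log M)}$ automata. Theorem 1(3) and (2), respectively, supply the bound on the advantage.

An approximation algorithm with a constant ratio below 4 would therefore give $\mathrm{NP}\subseteq\mathrm{BPP}$. By self-reducibility of satisfiability, this implies $\mathrm{NP}=\mathrm{RP}$. □

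In particular, the consistency problem for $\Omega_\infty$ raised in [23] has no polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$.

**Corollary 2** *Let $0<\varepsilon<\delta\le1$ be rational constants. Unless $\mathrm{NP}=\mathrm{RP}$, there is no weak learner for regular patterns of length $n^\delta$ each of whose hypotheses is one of the following:*

1. *a motif of type $\Omega_\infty$;*
2. *a DFA;*
3. *a decision tree of depth at most $n^{1-\varepsilon}$ over regular patterns or DFAs;*
4. *a decision tree with at most $n^{\delta-\varepsilon}$ nodes over motifs of type $\Omega_\infty$;*
5. *a Boolean circuit with at most $n^{1+\delta-\varepsilon}$ gates of fan-in at most two.*

**Proof.** Use Theorem 1 with $\varepsilon/2$ in place of $\varepsilon$ and with a uniform $\kappa$. Run the learner for $t(n)$ steps on examples $(w,b)$, where $b$ is uniform and $w\sim D_b$. If it returns a hypothesis of a listed kind, estimate the error of that hypothesis within $1/(4t(n))$ from polynomially many fresh examples. Accept $F$ exactly when this estimate is at most $1/2-1/(2t(n))$.

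If $F$ is satisfiable, the examples are labeled by a regular pattern of length at most $n^\delta$. So we accept with probability at least $1/2-o(1)$.

Suppose that $F$ is unsatisfiable. The output has polynomial size, so hypotheses of kinds 2 and 3 are $n^{1-\varepsilon/2}$-bit scanners. The other kinds together define $2^{O(n^{1+\delta-\varepsilon}\log n)}$ functions. By Theorem 1(2) and (3), we accept with probability $o(1)$. Repetition gives $\mathrm{NP}\subseteq\mathrm{BPP}$. □

The targets are motifs and, by Example 1, have DFAs with $O(n^\delta)$ states. Thus Corollary 2 excludes weak proper learning of regular patterns, of motifs and of DFAs.

## 4 Sparse Solutions of Linear Equations

This section proves Lemma 1, which is a hardness result for the nearest codeword problem in syndrome form. A polynomial hardness factor for that problem was obtained in [17]; see [10] for an account and for subsequent work. We need a nearly linear gap, so we include a proof, without claiming priority for the statement. Recording polynomial values by indicator variables and constraining their power sums is an idea of [17]. The powers $\vartheta^{T^e}$ below come from Parvaresh–Vardy codes [18, 11].

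**Proof of Lemma 1.** A clause can be written over $\mathbb F_2$ as $L_1L_2L_3=0$, with affine forms $L_i$. Using a new variable $a$, replace it by $a=L_1L_2$ and $aL_3=0$. This turns $F$ into a system of quadratic equations in $\nu$ variables. By adding unused variables, assume that $\nu\ge|F|$ and that $\nu$ is large in terms of $h$.

Let $q$ be the least power of two with $q\ge(8h\nu)^h$. Let $m$ be the least multiple of $\log q$ with $m\ge\nu$, so that $m\le2\nu$. Extend the variables to $a_1,\dots,a_m$ and put $a_0=1$. Each equation now has the form

$$\sum_{0\le i\le j\le m}\gamma_{ij}a_ia_j=0.\tag{4.1}$$

Put $K=q^{h-2}$, $l_0=\log K$ and $T=\lfloor q/(2hm)\rfloor$. Since $T\ge q/(8h\nu)$, we have $T^h\ge q^{h-1}\ge2K$.

Construct the field $\mathbb F=\mathbb F_2(\xi)$ of order $2^m$ and its subfield $\mathbb F_q$. This takes polynomial time. Lagrange interpolation gives elements $\Lambda_p\in\mathbb F$ such that

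$$g(\xi)=\sum_{p\in\mathbb F_q}\Lambda_p\,g(p)\qquad\text{whenever }\deg g<q.\tag{4.2}$$

For $0\le s<2K$ with base-$T$ digits $s_0,\dots,s_{h-1}$, and for $w=(w_0,\dots,w_{h-1})\in\mathbb F_q^h$, write $w^{[s]}=\prod_ew_e^{s_e}$. Throughout, $0^0=1$.

The unknowns of our system are bits $x^{l,ij}_{p,w}$. Here $0\le l\le l_0+m$, the pair $ij$ is unordered with $0\le i,j\le m$, and $p\in\mathbb F_q$, $w\in\mathbb F_q^h$. There are at most $3hm^3\le q$ superscripts. Hence there are at most $q^{h+2}$ unknowns, and we add unused ones to reach this number. For each superscript, define a $2K\times2K$ matrix and a finite sequence by

$$H^{l,ij}[s,t]=\sum_{p,w}x^{l,ij}_{p,w}\,\Lambda_p\,w^{[s]}w^{[t]},\qquad\mu^{l,ij}_t=H^{l,ij}[0,t]\qquad(0\le s,t<2K).$$

We impose the following conditions for all superscripts for which they are defined.

(i) $H^{l,ij}[s,t]=H^{l,ij}[s',t']$ whenever $s+t=s'+t'$.

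(ii) $\mu^{l+1,ij}_t=\mu^{l,ij}_{2t}$ for $0\le t<K$.

(iii) $\mu^{l,i0}_{t+1}=\sum_{j=1}^m\xi^{(j-1)2^l}\mu^{l,ij}_t$ for $0\le t<K$.

(iv) $\sum_{i\le j}\gamma_{ij}\,\mu^{l,ij}_t=0$ for each equation (4.1) and for $0\le t<K$.

(v) $\mu^{l,00}_0=1$.

Each condition is linear over $\mathbb F$ and amounts to $m$ linear equations over $\mathbb F_2$. Together they form a system $Ax=c$ of polynomial size, and $c\ne0$ by (v).

Suppose first that $a_1,\dots,a_m$ satisfy the equations (4.1). Put $\theta=\sum_{j=1}^ma_j\xi^{j-1}$, and consider a superscript $(l,ij)$. If $a_ia_j=0$, set all its unknowns to zero. Otherwise put $\vartheta=\theta^{2^l}$. For $0\le e<h$, let $g_e$ be the polynomial over $\mathbb F_2$ of degree below $m$ with $g_e(\xi)=\vartheta^{T^e}$. Set $x^{l,ij}_{p,w}=1$ exactly when $w=(g_0(p),\dots,g_{h-1}(p))$. The total weight is at most $q^2$.

The polynomial $\prod_eg_e^{s_e+t_e}$ has degree below $2hTm\le q$. So (4.2) gives, for every superscript,

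$$H^{l,ij}[s,t]=a_ia_j\,\theta^{2^l(s+t)}.$$

Conditions (i)–(v) follow. For (iii) we use $\theta^{2^l}=\sum_{j=1}^ma_j\xi^{(j-1)2^l}$.

Conversely, suppose that $Ax=c$ has a solution of weight at most $K$. We shall find a solution of the equations (4.1). Polynomials in $Y$ act on infinite sequences, with $Y$ acting as the shift $(\mu_t)_t\mapsto(\mu_{t+1})_t$. Let $r_{l,ij}$ be the number of nonzero unknowns with superscript $(l,ij)$. These numbers sum to at most $K$.

**CLAIM 6.** Each $(\mu^{l,ij}_t)_{t<2K}$ extends to an infinite sequence annihilated by a monic polynomial of degree at most $r_{l,ij}$. The extensions satisfy (ii)–(iv) for all $t\ge0$.

*Proof.* Write $r=r_{l,ij}$. The matrix $H^{l,ij}$ is a sum of $r$ matrices of rank at most one. So for some $e\le r$, column $e$ is a linear combination of columns $0,\dots,e-1$. By (i), this is a linear recurrence of order $e$, and the given $2K$ terms satisfy it. Continue the sequence by this recurrence.

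If $\sum_jb_jY^j$ annihilates $(\mu_t)_t$, then so does its square $\sum_jb_j^2Y^{2j}$. Hence $\sum_jb_j^2Y^j$ annihilates $(\mu_{2t})_t$. A shifted sequence keeps its annihilator.

Each relation in (ii)–(iv) involves sequences with pairwise different superscripts. The difference of its two sides is therefore annihilated by a product of monic polynomials of total degree at most $K$. Its first $K$ terms vanish, so all its terms vanish. □

**CLAIM 7.** There are a finite set $\Theta$ and coefficients $\rho_{ij}(\tau)$, all in the algebraic closure of $\mathbb F$, such that

$$\mu^{l,ij}_t=\sum_{\tau\in\Theta}\rho_{ij}(\tau)\,\tau^{2^lt}\qquad(l_0\le l\le l_0+m,\ t\ge0).$$

*Proof.* Let $\Theta$ consist of the roots of the annihilators of the sequences $\mu^{0,ij}$. By the Chinese remainder theorem, $\mu^{0,ij}$ is a sum over $\tau\in\Theta$ of sequences annihilated by $(Y-\tau)^K$. Let $\rho_{ij}(\tau)$ be the initial term of the summand for $\tau$.

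For $l\ge l_0$, that summand is annihilated by $(Y-\tau)^{2^l}=Y^{2^l}-\tau^{2^l}$. Its term with index $2^lt$ is thus $\rho_{ij}(\tau)\tau^{2^lt}$. Finally, $\mu^{l,ij}_t=\mu^{0,ij}_{2^lt}$ by (ii) and Claim 6. □

By (v), some $\tau\in\Theta$ has $\rho_{00}(\tau)\ne0$. Fix it and write $\rho_{ij}=\rho_{ij}(\tau)$. Squaring is injective in characteristic two, and geometric sequences with different ratios are linearly independent. Comparing coefficients in (iii) therefore gives

$$\tau^{2^l}\rho_{i0}=\sum_{j=1}^m\xi^{(j-1)2^l}\rho_{ij}\qquad(0\le i\le m,\ l_0\le l\le l_0+m).\tag{4.3}$$

The right side is the same for $l=l_0$ and $l=l_0+m$. Taking $i=0$, we obtain $\tau^{2^m}=\tau$. Thus $\tau\in\mathbb F$, and $\tau=\sum_{j=1}^ma_j\xi^{j-1}$ for some $a_1,\dots,a_m\in\mathbb F_2$. Substitution in (4.3) yields

$$\sum_{j=1}^m\bigl(\xi^{2^l}\bigr)^{j-1}(\rho_{ij}-a_j\rho_{i0})=0\qquad(l_0\le l<l_0+m).$$

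The $m$ conjugates $\xi^{2^l}$ are distinct, so this Vandermonde system forces $\rho_{ij}=a_j\rho_{i0}$. Since $\rho_{i0}=\rho_{0i}$, we get $\rho_{ij}=a_ia_j\rho_{00}$ for all $i,j$.

Comparing coefficients in (iv) gives $\sum_{i\le j}\gamma_{ij}\rho_{ij}=0$. Dividing by $\rho_{00}$ shows that $a_1,\dots,a_m$ satisfy every equation (4.1). Hence $F$ is satisfiable. □

## 5 Optimality of the Size Bounds

Neither size bound in Theorem 1 can be substantially enlarged, even if the advantage is only required to be a small constant. The argument follows the connection between learning and statistical zero knowledge found by Applebaum, Barak and Xiao [3]; compare also [13].

**Theorem 2** *Let $0<\delta\le1$ be rational. Suppose that a polynomial-time algorithm with inputs and outputs as in Theorem 1 has property (1) of that theorem. Suppose also that it has property (2′) for all unsatisfiable $F$, or property (3′) for all unsatisfiable $F$.*

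*(2′) For every $\kappa$, all DFAs with at most $2^{n+1}$ states have advantage at most $1/10$.*

*(3′) For every family of at most $2^{200n^{1+\delta}}$ Boolean functions that does not depend on $\kappa$, with probability at least $9/10$ over $\kappa$ all its members have advantage at most $1/10$.*

*Then the polynomial hierarchy collapses.*

**Proof.** Consider the problem of deciding whether two distributions, given by sampling circuits, have statistical distance above $2/3$ or below $1/3$. It has a statistical zero-knowledge proof [20], so its complement is in AM [9]. A reduction of 3SAT to this problem gives $\mathrm{coNP}\subseteq\mathrm{AM}$, and then the hierarchy collapses [6]. We give such a reduction in each case.

*Case 1.* Property (2′) holds. Every Boolean function on $\Sigma^n$ is computed by a DFA whose states are the strings of length at most $n$. So, for the all-zero $\kappa$, the distance between $D_0$ and $D_1$ is 1 if $F$ is satisfiable, and at most $1/10$ otherwise.

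*Case 2.* Property (3′) holds. Let $\ell=\lfloor n^\delta\rfloor$. Define $V_b$ as follows. Choose $\kappa$ uniformly, draw a list $S$ of $100\ell$ independent examples $(w',b')$ with $b'$ uniform and $w'\sim D_{b'}$, draw $w\sim D_b$, and output $(S,w)$.

Suppose that $F$ is satisfiable. Consider the test that applies to $w$ the first regular pattern of length at most $\ell$ that is consistent with $S$. Such a pattern exists, and there are at most $4^\ell$ candidates. For each $\kappa$, the probability that a candidate with error above $1/20$ is consistent with $S$ is at most $4^\ell e^{-5\ell}<0.03$. The test thus guesses a uniform $b$ with error at most $0.08$. So $V_0$ and $V_1$ have distance at least $0.84$.

Suppose that $F$ is unsatisfiable, and let $f(S,w)$ be an optimal Boolean test for distinguishing $V_0$ from $V_1$. The functions $f(S,\cdot)$ form a family that does not depend on $\kappa$. Its size is at most $2^{100\ell(n+1)}\le2^{200n^{1+\delta}}$. Given $\kappa$, the list $S$ is independent of $w$ and has the same distribution in $V_0$ and $V_1$. The distance is therefore at most

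$$\mathbf E_\kappa\max_S\mathrm{adv}(f(S,\cdot))\le\tfrac1{10}+\tfrac1{10}<\tfrac13.\qquad\square$$

## 6 Conclusion

Unless $\mathrm{NP}=\mathrm{RP}$, the existence of a short perfect regular pattern does not enable a polynomial-time algorithm to find a motif or a DFA that predicts noticeably better than chance. The same holds for BONSAI-style decision trees of depth $n^{1-\varepsilon}$. The exponents in the two size bounds of the reduction are optimal unless the polynomial hierarchy collapses. A predictive guarantee for these methods must therefore restrict the target further or make assumptions about the distribution of the sequences.

Our results do not cover nondeterministic automata of arbitrary polynomial size, or decision trees over regular patterns with arbitrary polynomial size and unrestricted depth. It would be interesting to extend Theorem 1 to these classes, and to make the reduction in Corollary 1 deterministic. We also do not claim that 4 is the exact approximation threshold for product samples.

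## References

[1] Angluin, D., Finding patterns common to a set of strings, *J. Comput. System Sci.* **21** (1980) 46–62.

[2] Angluin, D., Aspnes, J., Eisenstat, S. and Kontorovich, A., On the learnability of shuffle ideals, *J. Machine Learning Research* **14** (2013) 1513–1531.

[3] Applebaum, B., Barak, B. and Xiao, D., On basing lower-bounds for learning on worst-case assumptions, *Proc. 49th FOCS*, 2008.

[4] Bairoch, A., PROSITE: a dictionary of sites and patterns in proteins, *Nucleic Acids Res.* **19** (1991) 2241–2245.

[5] Ben-Aroya, A., Regev, O. and de Wolf, R., A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs, *Proc. 49th FOCS*, 2008.

[6] Boppana, R., Håstad, J. and Zachos, S., Does co-NP have short interactive proofs?, *Inform. Process. Lett.* **25** (1987) 127–132.

[7] Cavalar, B., de Rezende, S.F., Gray, M. and Santhanam, R., ETH-hardness of learning monotone circuits and approximating their size, arXiv:2607.12331, 2026.

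[8] Chalermsook, P., Laekhanukit, B. and Nanongkai, D., Pre-reduction graph products: hardnesses of properly learning DFAs and approximating EDP on DAGs, *Proc. 55th FOCS*, 2014; arXiv:1408.0828.

[9] Fortnow, L., The complexity of perfect zero-knowledge, *Proc. 19th STOC*, 1987.

[10] Gao, S., Mathematics and efficiency of Song's CVP hardness reduction, arXiv:2610.39211, 2026.

[11] Guruswami, V., Umans, C. and Vadhan, S., Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes, *J. ACM* **56** (2009), Article 20.

[12] Hirahara, S., NP-hardness of learning programs and partial MCSP, *Proc. 63rd FOCS*, 2022; ECCC TR22-119.

[13] Hirahara, S. and Nanashima, M., A sharp characterization of Pessiland, ECCC TR26-052, 2026.

[14] Kearns, M. and Valiant, L., Cryptographic limitations on learning Boolean formulae and finite automata, *J. ACM* **41** (1994) 67–95.

[15] Miyano, S., Shinohara, A. and Shinohara, T., Which classes of elementary formal systems are polynomial-time learnable?, *Proc. Second Workshop on Algorithmic Learning Theory*, 1991, 139–150.

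[16] O'Donnell, R., *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[17] OpenAI, *Ten Advances in Mathematics and Theoretical Computer Science*, 2026, Chapter 7.

[18] Parvaresh, F. and Vardy, A., Correcting errors beyond the Guruswami–Sudan radius in polynomial time, *Proc. 46th FOCS*, 2005.

[19] Pitt, L. and Warmuth, M.K., The minimum consistent DFA problem cannot be approximated within any polynomial, *J. ACM* **40** (1993) 95–142.

[20] Sahai, A. and Vadhan, S., A complete problem for statistical zero knowledge, *J. ACM* **50** (2003) 196–249.

[21] Sherstov, A.A., The pattern matrix method, *SIAM J. Comput.* **40** (2011) 1969–2000.

[22] Shimozono, S., Shinohara, A., Shinohara, T., Miyano, S., Kuhara, S. and Arikawa, S., Knowledge acquisition from amino acid sequences by machine learning system BONSAI, *Transactions of Information Processing Society of Japan* **35** (1994) 2009–2018.

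[23] Tateishi, E., Maruyama, O. and Miyano, S., Extracting best consensus motifs from positive and negative examples, RIFIS-TR-CS-115, Kyushu University, 1995.
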